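\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\DL}{\mathcal{DL}_{\D}^{4,\times}}
\newcommand{\flqsr}{\mathsf{4LQS^R}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Max}{\mathsf{Max}}
\newtheorem{procedure}{Procedure}

\title{Conjunctive Query Answering for $\DL$\\ via Small Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cantone,
Nicolosi-Asmundo, and Santamaria that Conjunctive Query Answering (CQA) for
the description logic $\DL$ can be solved effectively. Their reduction to set
theory is replaced by a single lemma, which pulls a model back along a map.

The result needs no assumption when datatypes are open, that is, when a model
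may choose their values, as it may in the original reduction. For a datatype
map fixed in advance, it holds if and only if one can decide whether a datatype
term has at most $n$ values in a given datatype. We also show that, with open
datatypes, testing a candidate answer is $\mathbf{NP}$-complete.
\end{abstract}

\section{Introduction}

Decidable fragments of set theory have been the source of several description
logics. In \cite{CLNS15}, the logic $\mathcal{DL}_{\D}^{4}$ was introduced, and
its consistency problem was reduced to satisfiability in the four-level
fragment $\flqsr$, shown decidable in \cite{CN13}. Under additional constraints
on knowledge bases, the problem was also proved $\mathbf{NP}$-complete. In
\cite{CNS16}, Cantone, Nicolosi-Asmundo, and Santamaria added concept products
and Boolean operations on concrete roles, obtaining the logic $\DL$, and proved
that its \emph{Conjunctive Query Answering} (CQA) problem can be solved
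effectively. Their proof uses a translation with several dozen clauses, twelve
auxiliary constraints, and the decision procedure for $\flqsr$. They also give
a KE-tableau procedure for the translated formulae. Later work extends the
result to higher-order queries and improves the tableau system
\cite{CNS17,CNS20}, again by way of the translation.

In this paper we prove the theorem of \cite{CNS16} directly, with no second
logic, no calculus, and no appeal to earlier decidability results. Every
statement of $\DL$ is an inclusion between terms, a role chain axiom, or an
upper bound on a number of successors. The first two kinds survive when a model
is pulled back along a map that fixes individuals and respects datatypes. The
third survives too, provided that the map does not duplicate an element that is
being counted. This observation reduces CQA to a finite search.

The theorem in \cite{CNS16} does not say how the datatype map $\D$ is given,
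and we treat both possible readings. The formula constructed there depends on
the symbols of $\D$ but not on their values, and a datatype checker is left to
future work. This corresponds to \emph{open} datatypes, for which we prove the
theorem without assumptions. If instead $\D$ is \emph{fixed}, as the
definitions in \cite{CNS16} suggest, the theorem cannot hold for every $\D$. We
prove it whenever a certain cardinality test for $\D$ is decidable, and we show
that it fails otherwise.

The ideas behind the proof are classical. Cutting a model of a universal
sentence down to its named elements, and enlarging it by repeating elements, go
back to Bernays and Sch\"onfinkel \cite{BS28} and to Ramsey \cite{Ram30}. The
tableau procedure of \cite{CNS16} also instantiates quantifiers with named
elements only, and duplication of elements is used for description logics in,
e.g., \cite{BBR20}. Counting the cells of a partition up to a threshold is the
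standard method for monadic logic with equality \cite{Beh22}. Accessing
datatypes through basic operations such as a cardinality test is due to Motik
and Horrocks \cite{MH08}. Our contribution is to combine these ideas in one
short lemma for $\DL$.

\section{Preliminaries}

\subsection{Datatype maps}\label{sec:data}

Let $N_D$ be a finite set of \emph{datatypes}, each $d\in N_D$ having its own
\emph{constants} and \emph{facets}. A \emph{datatype map} $\D$ assigns
non-empty, pairwise disjoint sets $d^\D$ to the datatypes, a value
$e^\D\in d^\D$ to each constant $e$ of $d$, and a set $f^\D\subseteq d^\D$ to
each facet $f$ of $d$. A \emph{concrete domain} for $\D$ is a non-empty set
$\Delta_\D$ that includes every $d^\D$. We assume $N_D\neq\emptyset$; otherwise
add a one-valued datatype that is never mentioned.

The \emph{basic terms} are the datatypes $d$, the facets $f$, and the
singletons $\{e\}$ of constants. A \emph{datatype term} is a combination of
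basic terms by $\sqcap$, $\sqcup$, and $\neg$, with complements taken in
$\Delta_\D$. This covers the data ranges of \cite{CNS16}: an enumeration is a
union of singletons, and in a facet expression for $d$ the top, the bottom, and
the negation of $\psi$ are $d$, $d\sqcap\neg d$, and $d\sqcap\neg\psi$.

We call $\D$ \emph{effective} if one can decide, given a datatype $d$, a
datatype term $t$, and $n\geq 0$, whether $|(d\sqcap t)^\D|\leq n$. The set
$(d\sqcap t)^\D$ does not depend on the concrete domain. For instance, the
integers with numerals as constants and intervals as facets are effective. A
map that is not effective is obtained by taking $d^\D=\mathbb{N}$ and letting
$f_i^\D$ be the set of $j$ such that the $i$-th Turing machine halts within $j$
steps.

\subsection{The logic $\DL$}

Let $a$, $A$, $S$, and $T$ range over individual, concept, abstract role, and
concrete role names, and $t$ over datatype terms. \emph{Concept terms} $C$,
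\emph{abstract role terms} $R$, and \emph{concrete role terms} $P$ are the
combinations by $\sqcap$, $\sqcup$, and $\neg$ of the following:
\begin{align*}
C:&\quad A,\ \top,\ \bot,\ \{a\},\ \exists R.\mathit{Self},\
   \exists R.\{a\},\ \exists P.\{e\};\\
R:&\quad S,\ U,\ R^-,\ R_{C|},\ R_{|C},\ R_{C|C'},\ \mathit{id}(C),\
   C\times C';\\
P:&\quad T,\ P_{C|},\ P_{|t},\ P_{C|t}.
\end{align*}
To treat both sorts at once, we write $o$ for an individual name or a constant,
$F$ for a concept or datatype term, $E$ for an abstract or concrete role term,
and $G$ for any term. Sorts are always assumed to match.

An \emph{interpretation} $\I$ for $\D$ has a concrete domain $\Delta_\D$ and a
non-empty \emph{abstract domain} $\Delta^\I$ disjoint from it. It assigns
$a^\I\in\Delta^\I$, $A^\I\subseteq\Delta^\I$,
$S^\I\subseteq\Delta^\I\times\Delta^\I$, and
$T^\I\subseteq\Delta^\I\times\Delta_\D$, and it agrees with $\D$ on constants
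and datatype terms. The terms $\top$, $\bot$, and $U$ denote $\Delta^\I$,
$\emptyset$, and $\Delta^\I\times\Delta^\I$. Singletons, converse, product, and
the Boolean operators have their usual meaning, with complements taken within
each sort. Finally,
\begin{align*}
(\exists R.\mathit{Self})^\I&=\{x:(x,x)\in R^\I\}, &
\mathit{id}(C)^\I&=\{(x,x):x\in C^\I\},\\
(\exists E.\{o\})^\I&=\{x:(x,o^\I)\in E^\I\}, &
(E_{C|F})^\I&=E^\I\cap(C^\I\times F^\I),
\end{align*}
while $E_{C|}$ and $E_{|F}$ restrict one coordinate only.

We use three \emph{primitive} kinds of statement:
\begin{itemize}
\item[-] an \emph{inclusion} $G\sqsubseteq G'$ holds in $\I$ if
  $G^\I\subseteq G'^{\,\I}$;
\item[-] a \emph{chain} $R_1\ldots R_n\sqsubseteq R$ holds in $\I$ if
  $R_1^\I\circ\dots\circ R_n^\I\subseteq R^\I$;
\item[-] a \emph{bound} $\Max_n(E)$ holds in $\I$ if each $x\in\Delta^\I$ has
  at most $n$ successors under $E^\I$.
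\end{itemize}
A \emph{knowledge base} is a finite set of inclusions, chains, and statements
from the left column of Table~\ref{tab}. These comprise all the RBox, TBox, and
ABox statements of \cite{CNS16}.\footnote{The table of semantics in
\cite{CNS16} also has a row for $t_1\not\equiv t_2$, but this is not among the
statements admitted there in a knowledge base.} Each row merely restates the
usual meaning of a statement, and may be taken as its definition.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
\hline
Statement & Primitive form\\
\hline
$G\equiv G'$ & $G\sqsubseteq G'$ and $G'\sqsubseteq G$\\
$\mathsf{Sym}(R)$; \ $\mathsf{Asym}(R)$ &
  $R^-\sqsubseteq R$; \ $R^-\sqsubseteq\neg R$\\
$\mathsf{Ref}(R)$; \ $\mathsf{Irref}(R)$ &
  $\mathit{id}(\top)\sqsubseteq R$; \ $\mathit{id}(\top)\sqsubseteq\neg R$\\
$\mathsf{Dis}(E,E')$; \ $\mathsf{Tra}(R)$; \ $\mathsf{Fun}(E)$ &
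  $E\sqsubseteq\neg E'$; \ $RR\sqsubseteq R$; \ $\Max_1(E)$\\
$C\sqsubseteq\forall E.F$; \ $\exists E.F\sqsubseteq C$ &
  $\Max_0(E_{C|\neg F})$; \ $\Max_0(E_{\neg C|F})$\\
$C\sqsubseteq{\leq_n}E.F$ & $\Max_n(E_{C|F})$\\
${\geq_{n+1}}E.F\sqsubseteq C$; \ ${\geq_0}E.F\sqsubseteq C$ &
  $\Max_n(E_{\neg C|F})$; \ $\top\sqsubseteq C$\\
$o:F$; \ $(a,o):E$; \ $o=o'$ &
  $\{o\}\sqsubseteq F$; \ $\{a\}\sqsubseteq\exists E.\{o\}$; \
  $\{o\}\sqsubseteq\{o'\}$\\
\hline
\end{tabular}
\smallskip
\caption{Statements of $\DL$. An assertion in the last row is negated by
complementing the right-hand side of its primitive form.}\label{tab}
\end{table}

A \emph{model} of a set of statements is an interpretation in which they all
hold, and the set is \emph{consistent} if it has a model. With a \emph{fixed}
datatype map $\D$, only interpretations for $\D$ are considered. With
\emph{open} datatypes, interpretations for all datatype maps on the given
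symbols are considered.

\section{Conjunctive Query Answering for $\DL$}

A \emph{conjunctive query} $Q$ is a conjunction of atoms $F(o)$, $E(a,o)$,
$o=o'$ and their negations, in which variables may stand in place of $a$, $o$,
and $o'$. Without variables, these atoms mean the same as the assertions in the
last row of Table~\ref{tab}. Let $\sigma$ replace the variables of $Q$ by
individual names and constants of the appropriate sorts. Following
\cite{CNS16}, $\sigma$ is a \emph{solution} for $Q$ w.r.t.\ a knowledge base
$\KB$ if some model of $\KB$ satisfies $Q\sigma$. The solutions form the
\emph{answer set}.

There are infinitely many names, so the answer set may be infinite. We say that
CQA \emph{can be solved effectively} if one can decide, given $\KB$, $Q$, and
$\sigma$, whether $\sigma$ is a solution. By testing finitely many candidates,
one can then list the solutions whose values occur in $\KB$, which is the set
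computed in \cite{CNS16}.

Let $\K$ consist of the primitive forms of the statements of $\KB$ and of the
conjuncts of $Q\sigma$. Then
\begin{equation}\label{eq:red}
\sigma\text{ is a solution}\iff\K\text{ is consistent.}
\end{equation}
Adding $\{a\}\sqsubseteq\top$ if necessary, we assume that $\K$ contains an
individual name. We disregard the names, facets, and constants that do not
occur in $\K$, and we let
\begin{itemize}
\item[-] $m$ be the number of individual names in $\K$;
\item[-] $s$ be the sum of the numbers $n$ over all bounds $\Max_n(P)$ in $\K$
  with $P$ concrete, and $\ell=ms+1$;
\item[-] $\B$ be the set of all datatypes, all facets in $\K$, and all $\{e\}$
  with $e$ in $\K$.
\end{itemize}

A \emph{value space} $V$ is a non-empty set $\Delta_V$ with a subset $b^V$ for
each $b\in\B$, such that each $\{e\}^V$ has exactly one element, written $e^V$.
A datatype map with a concrete domain determines a value space, and the
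definitions of the previous section make sense \emph{over} any value space. The
\emph{colour} of $y\in\Delta_V$ is $\{b\in\B:y\in b^V\}$. We write $V_c$ for
the set of values of colour $c$, and
\[
W\preceq V\quad\text{if}\quad
\min(|W_c|,\ell)\leq\min(|V_c|,\ell)\ \text{ for every }c\subseteq\B.
\]

\begin{lemma}\label{lem}
If $\K$ has a model over $V$ and $W\preceq V$, then $\K$ has a model over $W$
with at most $m$ abstract elements.
\end{lemma}

\begin{proof}
Let $\I$ be a model over $V$, with abstract domain disjoint from $\Delta_W$,
and put $X=\{a^\I: a\text{ occurs in }\K\}$. Call $y\in\Delta_V$
\emph{counted} if $(x,y)\in P^\I$ for some $x\in X$ and some bound $\Max_n(P)$
in $\K$. Since $\I$ satisfies these bounds, at most $ms<\ell$ values are
counted.

We define a map $h$ on $X\cup\Delta_W$. On $X$ it is the identity. For each
colour $c$ there are two cases.
\begin{itemize}
\item[-] If $|V_c|<\ell$, then $|W_c|\leq|V_c|$, and we let $h$ map $W_c$
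  injectively into $V_c$.
\item[-] If $|V_c|\geq\ell$, then $V_c$ contains a value that is not counted,
  and we let $h$ send all of $W_c$ to that value.
\end{itemize}
Thus $h$ preserves colours, and each counted value has at most one preimage.
We let $h$ act on pairs coordinatewise.

Let $\J$ be the interpretation over $W$ with abstract domain $X$ in which
$a^\J=a^\I$, and in which each concept or role name denotes the preimage under
$h$ of its extension in $\I$. We have $h(o^\J)=o^\I$ for every $o$: for a
constant $e$, this is because $h$ preserves colours and $\{e\}\in\B$. We claim
that, for every term $G$ occurring in $\K$,
\begin{equation}\label{eq:pull}
G^\J=h^{-1}(G^\I).
\end{equation}
For concept and role names this is the definition, for basic terms it says that
$h$ preserves colours, and for $\top$, $\bot$, $U$, $\{a\}$ it is clear. We
proceed by induction. Preimages commute with the Boolean operations, converse,
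products, and restrictions. The cases $\mathit{id}(C)$ and
$\exists R.\mathit{Self}$ hold because $h$ is the identity on $X$. The last
case, $\exists E.\{o\}$, holds because $(x,o^\J)\in E^\J$ if and only if
$(x,o^\I)=(h(x),h(o^\J))\in E^\I$.

It follows from (\ref{eq:pull}) that $\J$ satisfies each statement of $\K$.
\begin{itemize}
\item[-] \emph{Inclusions} are preserved by taking preimages.
\item[-] \emph{Chains.} An $R_1\ldots R_n$-path from $x$ to $x'$ in $\J$ is
  also one in $\I$. Hence $(x,x')\in R^\I\cap(X\times X)=R^\J$.
\item[-] \emph{Bounds.} Let $\Max_n(E)$ be in $\K$ and $x\in X$. Then $h$ maps
  the $E$-successors of $x$ in $\J$ to $E$-successors of $x$ in $\I$. The
  latter are abstract elements or counted values, so each has at most one
  preimage. Hence $x$ has at most $n$ successors under $E^\J$. \qed
\end{itemize}
\end{proof}

We can now prove the main theorem of \cite{CNS16} under both readings.

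\begin{theorem}\label{thm}
\emph{(a)} With open datatypes, CQA for $\DL$ can be solved effectively.

\noindent
\emph{(b)} With a fixed datatype map $\D$, CQA for $\DL$ can be solved
effectively if and only if $\D$ is effective.
\end{theorem}

The idea is the same in both parts. By (\ref{eq:red}), we must decide whether
$\K$ is consistent, and Lemma~\ref{lem} lets us look only at models of a
computable finite size. Up to isomorphism there are finitely many
interpretations of that size, and each can be checked directly.

\begin{proof}
(a) Call a value space \emph{admissible} if its datatypes are non-empty and
pairwise disjoint and contain their own facets and constants. These are exactly
the value spaces determined by datatype maps. Suppose that $\K$ has a model
over an admissible $V$. Choose one value from each $d^V$, add the values $e^V$,
and let $W$ be the restriction of $V$ to this set. Then $W$ is admissible and
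$W\preceq V$. By Lemma~\ref{lem}, $\K$ is therefore consistent if and only if
it has a model with at most $m$ abstract elements over an admissible value
space with at most $|\B|$ values. This is a finite search.

\smallskip\noindent
(b) Let $\D$ be effective, and let $Z$ be the value space that it determines on
the least concrete domain $\bigcup_d d^\D$. If a colour $c$ contains no
datatype, then $Z_c=\emptyset$. If it contains $d$, then $Z_c=(d\sqcap t)^\D$,
where $t$ is the conjunction of the terms in $c$ and the negations of those in
$\B\setminus c$. So we can compute $\min(|Z_c|,\ell)$ for every $c$, and
construct a finite value space $W$ with exactly that many values of colour $c$.
(As $\ell\geq1$, it is non-empty and each $\{e\}^W$ is a singleton, because the
same is true of $Z$.)

We have $W\preceq Z$ and $Z\preceq W$. A larger concrete domain only adds
values to $Z$, so $W\preceq V$ for every value space $V$ determined by $\D$. By
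Lemma~\ref{lem}, if $\K$ is consistent, then it has a model over $W$ with at
most $m$ abstract elements. By the same lemma, if $\K$ has a model over $W$,
then it has one over $Z$, and so it is consistent. Hence a finite search over
$W$ decides consistency.

Conversely, given $d$, $t$, and $n$, consider the query $\top(v)$ and the
knowledge base
\[
\bigl\{\,a:\top,\quad
\top\sqsubseteq{\leq_n}(T\sqcup\neg T).(d\sqcap t)\,\bigr\}.
\]
The role $T\sqcup\neg T$ always denotes $\Delta^\I\times\Delta_\D$, so
$\{v/a\}$ is a solution if and only if $|(d\sqcap t)^\D|\leq n$. An algorithm
for CQA thus shows that $\D$ is effective. \qed
\end{proof}

\section{A guess-and-check procedure}

In this section datatypes are open. The proof of Theorem~\ref{thm}(a) shows
that the following nondeterministic procedure has an accepting run exactly when
$\sigma$ is a solution.

\begin{procedure}
Check$(\KB,Q,\sigma)$
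\begin{enumerate}
\item Construct $\K$.
\item Guess an admissible value space with at most $|\B|$ values, and an
  interpretation over it with at most $m$ abstract elements.
\item Evaluate the terms of $\K$, and accept if all its statements hold.
\end{enumerate}
\end{procedure}

The resulting complexity analysis is like that of Gaggl, Rudolph, and Schweizer
\cite{GRS15}, in whose semantics the domain consists of the named individuals
by definition.

\begin{corollary}
With open datatypes, deciding whether $\sigma$ is a solution for $Q$ w.r.t.\
$\KB$ is $\mathbf{NP}$-complete, even if numbers are written in binary. The
solutions whose values occur in $\KB$ can be listed in exponential time.
\end{corollary}

\begin{proof}
Both $\K$ and the guessed structure have polynomial size. Terms are evaluated
bottom-up, chains by Boolean matrix multiplication, and bounds by counting
successors, all in polynomial time. For hardness, read a propositional formula
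as a concept term $C$. It is satisfiable if and only if $\{v/a\}$ is a solution
for $C(v)$ w.r.t.\ $\{a:\top\}$. Finally, an input of size $k$ has at most
$k^k$ candidate substitutions with values in $\KB$, and each can be tested
deterministically in time $2^{k^{O(1)}}$. \qed
\end{proof}

For comparison, the bound stated in \cite{CNS16} is double-exponential in
general, and exponential in the absence of role chains and qualified
cardinality restrictions.

\section{Conclusions}

We have derived the decidability of CQA for $\DL$ from one pullback lemma. With
open datatypes the result is unconditional, and with a fixed datatype map it
holds exactly when the map is effective.

In both cases the same consistency test settles two related problems. First,
$Q\sigma$ holds in \emph{every} model of $\KB$ if and only if adding the
negation of any one conjunct makes $\KB$ inconsistent. Second, a candidate
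answer to a higher-order query of \cite{CNS17}, which also substitutes names
for concept and role variables, again yields a query without variables, so that
(\ref{eq:red}) applies unchanged.

\end{document}
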